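# Mean value estimates in terms of directional convexificators

Claude

*Autonomous unpublished manuscript*

**Abstract.** To each point of the domain of a lower semicontinuous function on $\mathbb R^n$ we attach the sum of two sets: the convex hull of a compact directional upper semi-regular convexificator, and the normal cone to the set of continuity directions. The set of continuity directions need not be convex or closed. Suppose that all these sums lie in a closed convex set $K\neq\mathbb R^n$. We prove that the support function of $K$ bounds the increments of every such function if and only if $K$ contains no line. In particular, local boundedness of the sums forces local Lipschitz continuity. We also obtain a mean value inequality with an arbitrarily small relative error, which cannot be removed when $n\ge2$. Without semi-regularity, the estimate can fail in the plane for a cone $K$ containing no line.

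**Mathematics Subject Classification.** 49J52, 26B05, 26B35, 90C30.

*Keywords.* Directional convexificators, continuity directions, mean value inequality, Lipschitz continuity, Baire category.

## 1. Introduction

This paper is concerned with the implication

$$(MV_K):\quad \big[\,S_f(x)\subseteq K\ \ \forall x\in\operatorname{dom}f\,\big]\ \Longrightarrow\ \big[\,f(b)\le f(a)+\sigma_K(b-a)\ \ \forall a\in\operatorname{dom}f,\ b\in\mathbb R^n\,\big],$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, $K$ is a nonempty closed convex set with support function $\sigma_K$, and

$$S_f(x)=\operatorname{conv}\partial^{us}_{\mathcal D}f(x)+N_{\mathcal D}(0_n).$$

Here $\mathcal D$ is the cone of continuity directions of $f$ at $x$, and $\partial^{us}_{\mathcal D}f(x)$ is a compact directional upper semi-regular convexificator.

For the usual subdifferentials, such estimates hold for every $K$, by the theorems of Zagrodny [12] and of Clarke and Ledyaev [2]. Jeyakumar and Luc [10] proved a mean value theorem for convexificators of continuous functions. Dempe and Pilecka [4] introduced directional convexificators and turned them into ordinary ones when $\mathcal D$ is closed and convex. Gadhi [6] derived mean value conditions for directional convexificators and applied them to variational inequalities. (We rely on [8] for the description of [6] and use none of its results.) In [7], a closed subcone of $\mathcal D$ is used instead.

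Gadhi and Ohda [8] placed no convexity or closedness requirement on $\mathcal D$, and expressed stationarity and generalized convexity for programs with equilibrium constraints through sets of the form $S_f(x)$. Their Example 2.10 shows that such a set can be compact at a point of discontinuity. This raises a question: when $\mathcal D$ is arbitrary, do these sets still control the function? For instance, can they stay bounded on a whole neighbourhood of a discontinuity? The classical theorems do not apply, because $S_f(x)$ may omit Fréchet subgradients (Example 2.5).

We show that, for $K\ne\mathbb R^n$, the implication $(MV_K)$ is valid for all $f$ and all choices of compact convexificators exactly when $K$ contains no line (Theorem 4.8). Hence the sets $S_f(x)$ cannot stay bounded near a discontinuity (Corollary 3.5). On the other hand, they can all be vertical for a function on the plane that is not constant on horizontal lines (Theorem 4.7). We also show that semi-regularity cannot be dropped (Theorem 4.9).

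The positive results combine the classical mean value inequality with a Baire category argument on the graph of $f$. Category arguments and nested constructions for related problems on directional Lipschitz continuity appear in Hruška [9], which builds on Ash and Catoiu [1]. The positive result of [9] concerns arbitrary functions on the plane, requires residually many good directions, and allows an exceptional set. Our counterexamples use screens that stop some directions and let others through, in the spirit of Venetian blind constructions [5].

Section 2 fixes the notation. Section 3 proves the estimates, Section 4 proves that their assumptions are needed, and Section 5 concludes.

## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball and $A^-=\{v:\langle v,a\rangle\le0\ \forall a\in A\}$ for the negative polar cone of $A$. For a lower semicontinuous $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and $x\in\operatorname{dom}f$, the Dini derivatives are

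$$f^-(x,d)=\liminf_{t\downarrow0}\frac{f(x+td)-f(x)}t,\qquad f^+(x,d)=\limsup_{t\downarrow0}\frac{f(x+td)-f(x)}t.$$

A vector $v$ is a Fréchet subgradient, written $v\in\hat\partial f(x)$, if $f(y)\ge f(x)+\langle v,y-x\rangle+o(\|y-x\|)$. In that case $\langle v,d\rangle\le f^-(x,d)$ for all $d$.

**Definition 2.1.** [4, 8] The cone of continuity directions of $f$ at $x$ is

$$\mathcal D_f(x)=\{d:\ f(x+td)\to f(x)\text{ as }t\downarrow0\}.$$

Its Fréchet normal cone at the origin equals $\mathcal D_f(x)^-$ and is denoted by $N_f(x)$.

**Definition 2.2.** [4, 8] A nonempty closed set $C(x)$ is a *directional upper convexificator* of $f$ at $x$ if $f^-(x,d)\le\sigma_{C(x)}(d)$ for all $d\in\mathcal D_f(x)$. It is a *directional upper semi-regular convexificator* if the same holds with $f^+$ in place of $f^-$. Once $C(x)$ is chosen, we put

$$S_f(x)=\operatorname{conv}C(x)+N_f(x).$$

**Remark 2.3.** By lower semicontinuity, $f^+(x,d)<+\infty$ implies $d\in\mathcal D_f(x)$. By the bipolar theorem, $N_f(x)^-=\operatorname{cl}\operatorname{conv}\mathcal D_f(x)$.

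We shall use the following form of the classical mean value inequality.

**Lemma 2.4.** ([2]; [3], Sect. 3.2) *Let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and let $W$ be open. Suppose that $\langle v,e\rangle\le\lambda$ for all $x\in W\cap\operatorname{dom}g$ and $v\in\hat\partial g(x)$. Then $g(a+te)\le g(a)+\lambda t$ whenever $a\in\operatorname{dom}g$, $t\ge0$ and $[a,a+te]\subseteq W$.*

This lemma cannot be applied to $S_f$ directly.

**Example 2.5.** On $\mathbb R^2$, let $f(x)=\|x\|$ on the coordinate axes and $f(x)=\|x\|+1$ elsewhere. At the origin, $\mathcal D_f$ is the union of the axes and $N_f=\{0\}$. The set $\{(\pm1,0),(0,\pm1)\}$ is a directional upper semi-regular convexificator there. The vector $(1,1)$ belongs to $\hat\partial f(0)$ but not to $S_f(0)$.

## 3. Sufficient conditions for the mean value estimate

In this section, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and $U\subseteq\mathbb R^n$ is open.

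**Assumption 3.1.** *A compact directional upper semi-regular convexificator $C(x)$ of $f$ is given at every $x\in U\cap\operatorname{dom}f$.*

No uniformity in $x$ is required, either here or in the next proposition.

**Proposition 3.2.** *Let $e\in\mathbb R^n$ and $r\in\mathbb R$. Suppose that, at every $x\in U\cap\operatorname{dom}f$,*

- *(i) $e$ is a finite sum of vectors $d$ satisfying $f^+(x,d)<+\infty$;*
- *(ii) if $e\in\mathcal D_f(x)$, then $f^-(x,e)\le r$.*

*Then $f(a+te)\le f(a)+rt$ whenever $a\in\operatorname{dom}f$, $t\ge0$ and $[a,a+te]\subseteq U$.*

*Proof.* Let $\Gamma=\{(x,f(x)):x\in U\cap\operatorname{dom}f\}$. The graph of $f$ is the closed set $\operatorname{epi}f$ minus the union of the closed sets $\operatorname{epi}(f+1/j)$, $j\geq1$. So $\Gamma$ is a $G_\delta$ set and is completely metrizable. Put

$$P_0=\{(x,f(x))\in\Gamma:\ \langle v,e\rangle>r\text{ for some }v\in\hat\partial f(x)\}.$$

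By Lemma 2.4, it suffices to show that $P_0$ is empty. Suppose it is not, and let $P$ be its closure in $\Gamma$.

Let $A_k$ be the set of points $(x,f(x))\in\Gamma$ for which there are $d_1,\dots,d_k\in k\mathbb B$ such that

$$\sum_{i=1}^k d_i=e,\qquad f(x+td_i)\le f(x)+kt\quad(0\le t\le1/k,\ 1\le i\le k).\tag{1}$$

Each $A_k$ is closed in $\Gamma$, by compactness of $k\mathbb B$ and lower semicontinuity. Since zero vectors are allowed in (1), these sets cover $\Gamma$ by (i). Baire's theorem gives $k$, an open set $W\subseteq U$ and numbers $\alpha<\alpha'$ with

$$\emptyset\ne P\cap\big(W\times(\alpha,\alpha')\big)\subseteq A_k.\tag{2}$$

Intersecting $W$ with the open set $\{f>\alpha\}$, we may assume that $f>\alpha$ on $W$.

Put $g=\min\{f,\alpha'\}$ and $\lambda=\max\{r,k^2\}$. We claim that $\langle v,e\rangle\le\lambda$ for $x\in W$ and $v\in\hat\partial g(x)$.

- If $f(x)\ge\alpha'$, then $x$ maximizes $g$, so $v=0$.
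- If $f(x)<\alpha'$, then $v\in\hat\partial f(x)$. Either $\langle v,e\rangle\le r$, or $(x,f(x))\in P_0$. In the latter case (2) and (1) give $\langle v,d_i\rangle\le k$ for each $i$, so $\langle v,e\rangle\le k^2$.

Now let $x\in W$ with $f(x)<\alpha'$. By Lemma 2.4, $g(x+te)\le f(x)+\lambda t<\alpha'$ for small $t>0$. Thus $f^+(x,e)\le\lambda$, and so $e\in\mathcal D_f(x)$. By (ii), every $v\in\hat\partial f(x)$ satisfies $\langle v,e\rangle\le r$. Therefore $P_0$ does not meet the open set $W\times(\alpha,\alpha')$, which contradicts (2). □

**Theorem 3.3.** *Let Assumption 3.1 hold. Let $a\in\operatorname{dom}f$, $[a,b]\subseteq U$ and $r<f(b)-f(a)$. Then there is $x\in U\cap\operatorname{dom}f$ with the following property: for every $\varepsilon>0$, some $\zeta\in S_f(x)$ satisfies*

$$\langle\zeta,b-a\rangle+\varepsilon\|\zeta\|>r.\tag{3}$$

*If $\operatorname{conv}\mathcal D_f(y)$ is closed for all $y\in U\cap\operatorname{dom}f$, one may take $\varepsilon=0$.*

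*Proof.* Put $e=b-a$. One of the hypotheses of Proposition 3.2 fails at some point $x$.

- If (ii) fails, then $\sigma_{C(x)}(e)>r$, and a suitable $\zeta\in C(x)$ satisfies (3) with $\varepsilon=0$.
- If (i) fails, then $e\notin\operatorname{conv}\mathcal D_f(x)$, because $f^+(x,\cdot)<+\infty$ on $\mathcal D_f(x)$ by compactness of $C(x)$. Separation gives $\nu\in N_f(x)\setminus\{0\}$ with $\langle\nu,e\rangle\ge0$. The inequality can be made strict if $\operatorname{conv}\mathcal D_f(x)$ is closed. Take $\zeta=\xi+t\nu$ with $\xi\in C(x)$ and $t$ large. □

**Theorem 3.4.** *Let Assumption 3.1 hold with $U$ convex. Let $K$ be a nonempty closed convex set containing no line, and suppose that $S_f(x)\subseteq K$ for all $x\in U\cap\operatorname{dom}f$. Then*

$$f(b)\le f(a)+\sigma_K(b-a)\qquad\text{for all }a\in U\cap\operatorname{dom}f,\ b\in U.$$

*Proof.* Since $K$ contains no line, the convex cone $B=\{e:\sigma_K(e)<+\infty\}$ has nonempty interior ([11], Cor. 13.4.2). From $C(x)+N_f(x)\subseteq K$ we get

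$$B\subseteq N_f(x)^-=\operatorname{cl}\operatorname{conv}\mathcal D_f(x).$$

A convex set has the same interior as its closure, so $\operatorname{int}B\subseteq\operatorname{conv}\mathcal D_f(x)$. Hence Proposition 3.2 applies to every $e\in\operatorname{int}B$, with $r=\sigma_K(e)$. This proves the estimate when $b-a\in\operatorname{int}B$.

If $b-a\notin B$, there is nothing to prove. If $b-a\in B$, fix $e_0\in\operatorname{int}B$ and put $e_t=(1-t)(b-a)+te_0$, which lies in $\operatorname{int}B$ for $0<t\le1$. Lower semicontinuity of $f$ and convexity of $\sigma_K$ give

$$f(b)\le\liminf_{t\downarrow0}f(a+e_t)\le f(a)+\sigma_K(b-a).\qquad\square$$

**Corollary 3.5.** *Let $U$ be convex and meet $\operatorname{dom}f$. Then $f$ is finite and $L$-Lipschitz on $U$ if and only if the sets in Assumption 3.1 can be chosen with $S_f(x)\subseteq L\mathbb B$ for all $x\in U\cap\operatorname{dom}f$.*

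*Proof.* For sufficiency, take $K=L\mathbb B$ in Theorem 3.4. For necessity, take $C(x)=L\mathbb B$ and note that $N_f(x)=\{0\}$. □

Thus, under Assumption 3.1, the sets $S_f(x)$ may be compact at a discontinuity, but their union over any neighbourhood of it is unbounded.

## 4. Necessary conditions for the mean value estimate

The counterexamples of this section are built in the plane from nested flat triangles.

Fix a compact nowhere dense set $E\subseteq[0,1/2]$ such that $E\cap[0,t]$ has positive Lebesgue measure for every $t>0$. Put

$$\psi(t)=|E\cap(-\infty,t]|\,/\,|E|.$$

The function $\psi$ is Lipschitz, nondecreasing and locally constant off $E$. It is positive exactly on $(0,\infty)$ and equals $1$ on $[1/2,\infty)$.

**Definition 4.1.** The *tent* with centre $c$, half-width $\ell>0$ and slope $\beta\in(0,1/4]$ is the open triangle

$$T=\{x:\ 0<x_2-c_2<\beta(\ell-|x_1-c_1|)\}.$$

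Its *floor* is its closed horizontal side. On the half-strip $H_T=\{x:|x_1-c_1|<\ell,\ x_2>c_2\}$, put

$$\theta_T(x)=1-\frac{x_2-c_2}{\beta(\ell-|x_1-c_1|)},\qquad g_T=\psi\circ\theta_T,$$

and let $g_T=0$ elsewhere. Finally, put

$$G_T=\{x\in T:\theta_T(x)\notin E\},\qquad Z_T=\{x\in H_T:\theta_T(x)\in E\}.$$

The set $\operatorname{cl}T$ is the disjoint union of the floor, $Z_T$ and the open set $G_T$. The function $g_T$ is lower semicontinuous and positive exactly on $T$. It is locally Lipschitz on $H_T$ and locally constant on $G_T$. We also record the following fact.

**(T)** Let a line have direction $d$ with $|d_2|>\beta|d_1|$. If it meets $\operatorname{cl}T$, it meets the floor. If it meets $T$, then along it $g_T$ equals $1$ just above the floor and is nonincreasing from there upwards.

Indeed, such a line is steeper than the sides of $T$. As one moves up along it inside $T$, the numerator in $\theta_T$ grows faster than the denominator and is smaller than it, so $\theta_T$ decreases.

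Fix $\beta\in(0,1/4]$ and put $Q_\beta=\{m:2\beta\le|m|\le2\}$. Call a line *steep* if its slope lies in $Q_\beta$. Tents will be placed along *frames* of two kinds, centred at a point $p$.

- A frame of the first kind, with slope $m_0$ satisfying $0<|m_0|\le\beta$, is the union of the three segments
$$I_j=\{p+j\tau(1,m_0)+(u,0):|u|\le s\},\qquad j=-1,0,1,$$
where $s/\tau>0$ is so small that no steep line meets two of them. It *guards* the lines that meet each $I_j$ at a point with $|u|<s/2$.
- A frame of the second kind is a segment $I=\{p+u(1,\beta/8):|u|\le s\}$. It *guards* the horizontal lines that meet it at a point with $|u|<s/2$.

Frames can be taken arbitrarily small. A steep line meets a frame in at most one point.

**Lemma 4.2.** *Let $\Phi$ be a frame and let $\rho,\delta>0$. There are $\delta'\in(0,\delta/2]$ and a finite family $\mathcal F$ of tents of slope $\beta$ and diameter at most $\delta$, whose closures are pairwise disjoint and lie in $\Phi+\rho\mathbb B$, with the following properties.*

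- *(a) Every line guarded by $\Phi$ contains a point where $g_T=1$ for some $T\in\mathcal F$.*
- *(b) Suppose that $x$ lies in a member of $\mathcal F$, or that $\rho\le\operatorname{dist}(x,\Phi)\le1$. Then every interval $J\subseteq Q_\beta$ of length $\delta$ contains a closed interval $J'$ of length $\delta'$ such that the lines through $x$ with slopes in $J'$ miss all members of $\mathcal F$ not containing $x$.*

*Proof.* Let $0<h\le s/4$ be small. Using the parameter $u$, mark the following intervals, for $i\in\mathbb Z$:

$$h\left[i+\tfrac18,i+\tfrac78\right]\text{ on }I_{\pm1},\qquad \tfrac h2\left[i-\tfrac38,i+\tfrac38\right]\text{ on }I_0,\qquad h\left[i-\tfrac38,i+\tfrac38\right]\text{ on }I.$$

Keep those contained in $[-s,s]$, and call them *traces*. For a frame of the first kind, take the tents whose floors are the traces. For a frame of the second kind, take for each trace the tent with centre $p+ih(1,\beta/8)$ and half-width $h/4$. The requirements on size, position and disjointness hold for small $h$.

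A steep line that meets a tent meets its trace. For the first kind this is (T). For the second kind, a line of slope $m\in Q_\beta$ that meets the floor at horizontal offset $t$ from the centre meets $I$ at offset $tm/(m-\beta/8)$. This offset has modulus at most $\frac{16}{15}\cdot\frac h4<\frac{3h}8$. Consequently, a steep line meets at most one tent.

(a) For the first kind, a guarded line is not horizontal, and it meets the $I_j$ at parameters satisfying $u_{-1}+u_1=2u_0$. Suppose it misses the relative interiors of the traces on $I_{-1}$ and $I_1$. Then $u_{\pm1}/h$ are within $1/8$ of integers, so $2u_0/h$ is within $1/4$ of an integer. Thus the line crosses the relative interior of some floor in every case, and $g_T=1$ just above the crossing.

For the second kind, $g_T=1$ on the vertical axis of $T$ at all heights in $(0,\beta h/8]$ above the floor. Consecutive floors differ in height by $\beta h/8$, so every guarded line contains such a point.

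(b) If $x$ lies in a tent, any $J'$ will do. Suppose that $\rho\le\operatorname{dist}(x,\Phi)\le1$. For a segment of $\Phi$, of slope $\gamma\in\{0,\beta/8\}$, consider the slopes $m\in J$ for which the line through $x$ meets that segment. They form an interval, possibly empty. On it, the parameter $u(m)$ of the intersection point is monotone, with

$$|u'(m)|=|t|/|m-\gamma|,$$

where $t$ is the horizontal distance from $x$ to that point. We have $\rho/3\le|t|\le1+\operatorname{diam}\Phi$ and $\beta\le|m-\gamma|\le3$. Hence $\kappa\le|u'|\le1/\kappa$ for some $\kappa>0$ independent of $x$, $J$ and $h$.

There are at most three such intervals of slopes, and they are disjoint. So $J$ contains a closed interval $J_1$ of length $\delta/8$ that either misses them all or lies in one of them. In the first case, the corresponding lines miss $\Phi$, and hence all the tents.

In the second case, provided $h\le\kappa\delta/16$, the interval $u(J_1)$ has length at least $2h$. It therefore contains a closed interval of length $h/10$ missing all traces. The preimage of this interval has length at least $\kappa h/10$, and its lines miss all the tents. Take $\delta'=\min\{\delta/8,\kappa h/10\}$. □

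**Lemma 4.3.** *Let $G\subseteq\mathbb R^2$ be nonempty, bounded and open. There are countably many frames $\Phi$ and radii $\rho_\Phi>0$ such that the sets $\Phi^+=\Phi+\rho_\Phi\mathbb B$ are pairwise disjoint, lie in $G$, and form a locally finite family in $G$. Moreover, if $x\notin G$, $y\in G$ and the line $\Lambda$ through $x$ and $y$ has slope in $[-\beta,\beta]$, then $\Lambda$ is guarded by some $\Phi$ with $\Lambda\cap\Phi^+\subseteq[x,y]$.*

*Proof.* Put $r(q)=\operatorname{dist}(q,\mathbb R^2\setminus G)$ and $M_k=\{q:r(q)=4^{-k}\}$ for $k\geq1$. Let $Y_k=\{m:\beta/k\le|m|\le\beta\}$ for even $k$, and $Y_k=\{0\}$ for odd $k$.

For each $(p,m_0)\in M_k\times Y_k$, take a frame centred at $p$ of diameter less than $4^{-k}/8$. It is of the first kind with slope $m_0$ if $k$ is even, and of the second kind if $k$ is odd. Choose $\eta\in(0,4^{-k}/16)$ so small that every translate of the frame by a vector shorter than $\eta$ guards every line of slope $m\in Y_k$ through $q$, whenever $|m-m_0|<\eta$ and $\|q-p\|<\eta$.

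Finitely many of these neighbourhoods cover the compact set $M_k\times Y_k$. All segments of the corresponding frames are parallel, so small admissible translations make the frames pairwise disjoint. Choose radii $\rho_\Phi\le4^{-k}/4$ so that the sets $\Phi^+$ are also disjoint.

For each $(q,m)\in M_k\times Y_k$, the line of slope $m$ through $q$ is now guarded by a frame with $\Phi^+$ in the open ball of radius $4^{-k}/2$ about $q$. The sets $\Phi^+$ of stage $k$ lie in the shell $\{\frac12 4^{-k}<r<\frac32 4^{-k}\}$. These shells are pairwise disjoint and locally finite in $G$.

Given $x$, $y$ and $\Lambda$, choose $k$ such that $Y_k$ contains the slope of $\Lambda$ and $r(y)>2\cdot4^{-k}$. The segment $[x,y]$ contains a point $q\in M_k$, whose distance from both endpoints is at least $4^{-k}$. The frame associated with $q$ and $\Lambda$ has the required property. □

**Proposition 4.4.** *Let $(\beta_k)_{k\ge0}$ be a nonincreasing sequence in $(0,1/4]$. There is a countable tree of tents, with root $T_0$ of generation $0$, in which only finitely many tents have diameter greater than any given positive number. Every tent $T$ of generation $k$ has the following properties.*

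- *(P1) The children of $T$ have slope $\beta_k$. Their closures are pairwise disjoint, lie in $G_T$, and form a locally finite family in $G_T$.*
- *(P2) Every segment of slope in $[-\beta_k,\beta_k]$ that joins a point of $G_T$ to a point outside $G_T$ contains a point where $g_{T'}=1$ for some child $T'$ of $T$.*
- *(P3) Suppose that $x\in Z_T$, or that $x\in T$ lies in tents of all generations. Then every nondegenerate interval $J\subseteq Q_{\beta_k}$ contains a slope $m$ such that, near $x$, the line through $x$ of slope $m$ misses all descendants of $T$ not containing $x$.*

*Proof.* Start from a tent $T_0$ of diameter $1$. Whenever a tent $T$ of generation $k$ is created, attach to it the frames given by Lemma 4.3 for $G_T$ and $\beta_k$. Treat the frames one at a time in diagonal order, so that each is treated after finitely many steps.

Put $\delta_1=1$. At step $i$, apply Lemma 4.2 to the current frame $\Phi_i$, with $\rho=\rho_{\Phi_i}$ and $\delta=\delta_i$, and put $\delta_{i+1}=\delta'$. The resulting tents become children of the tent to which $\Phi_i$ is attached. Since $\delta_i\to0$, the assertion on diameters holds. Properties (P1) and (P2) follow from the two lemmas.

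For (P3), let $\Phi_i$ be attached to $T$ or to a descendant of $T$. We claim that $x$ lies either outside $\Phi_i^+$ or in a tent created at step $i$.

- If $x\in Z_T$, then $x\notin\Phi_i^+$, since $\Phi_i^+\subseteq G_T$.
- If $x$ lies in tents of all generations and $x\in\Phi_i^+$, then $x$ lies in a child of the tent to which $\Phi_i$ is attached. The sets $\Phi^+$ attached to that tent are disjoint, so this child was created at step $i$.

Also, $J\subseteq Q_{\beta_j}$ for all $j\ge k$. Thus Lemma 4.2(b) applies to each such frame. Choose $i_0$ with $\delta_{i_0}$ less than the length of $J$. We obtain nested closed intervals $J\supseteq J_{i_0}\supseteq J_{i_0+1}\supseteq\cdots$ of lengths $\delta_i$ such that the lines through $x$ with slopes in $J_{i+1}$ miss every descendant of $T$ created at step $i$ and not containing $x$. At steps that create no descendant of $T$, the interval is shrunk arbitrarily.

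Let $m$ be the common point of these intervals. Its line meets only finitely many descendants not containing $x$. By (P1), their closures do not contain $x$ either. This proves (P3). □

By (P1), every point $x\in\mathbb R^2$ is of one of four types:

- type 0: $x\notin\operatorname{cl}T_0$, or $x$ lies in some $G_T$ but in the closure of no child of $T$;
- type 1: $x$ lies on the floor of a tent;
- type 2: $x\in Z_T$ for some tent $T$;
- type 3: $x$ lies in an infinite chain $T_0\supset T_1\supset\cdots$, with $T_k$ of generation $k$.

Property (P1) also gives the following localization.

**(L)** A point of $\operatorname{cl}T$ has a neighbourhood that meets only $T$, its ancestors and its descendants, and on which $g_{T'}$ is constant for each ancestor $T'$.

Say that a family $\mathcal A$ of tents *stops* the direction $d\ne0$ at $x$ if there are $t_j\downarrow0$ and $T^j\in\mathcal A$ with $g_{T^j}(x+t_jd)=1$.

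**Lemma 4.5.** *Let $T$ have generation $k$, and let $|d_2|>\beta_k|d_1|$. Let $\mathcal A$ be a family of descendants of $T$ whose closures do not contain $x$. Then either $\mathcal A$ stops $d$ at $x$, or $x+td$ lies in no member of $\mathcal A$ for all small $t>0$.*

*Proof.* Suppose that $x+t_jd\in T^j\in\mathcal A$ with $t_j\downarrow0$. Each member of $\mathcal A$ occurs only finitely often, so $\operatorname{diam}T^j\to0$. The line $x+\mathbb Rd$ meets $T^j$ in a segment not containing $x$, which therefore lies on the ray. By (T), this segment contains a point where $g_{T^j}=1$. □

Given weights $w_k>0$, write $k(T)$ for the generation of $T$ and define the lower semicontinuous function

$$f=\min\Big\{1,\ \sum_T w_{k(T)}\,g_T\Big\}.\tag{4}$$

It vanishes outside $T_0$ and is positive on $T_0$.

**Lemma 4.6.** *The function (4) has the following properties.*

- *(a) If $f(x)=1$, or if $x$ is of type 0 or 1, then $\mathcal D_f(x)\supseteq\{d:d_2\le0\}$ and $f^+(x,\cdot)\le0$ on $\mathcal D_f(x)$.*
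- *(b) Let $x\in Z_T$, where $T$ has generation $k$, and let $f(x)<1$. Then $N_f(x)=\{0\}$, and there is $L\geq0$ such that $f^+(x,d)\le L\|d\|$ on $\mathcal D_f(x)$. Moreover, $f^+(x,d)=0$ if $d\in\mathcal D_f(x)$ and $|d_2|\le\beta_k|d_1|$.*

*Proof.* (a) If $f(x)=1$, then $x$ is a maximum point of a lower semicontinuous function, hence a point of continuity. If $x$ is of type 0, then $f$ is constant near $x$.

Let $x$ lie on the floor of $T$, with $f(x)<1$, and let $d\neq0$. By convexity, a short initial part of the open ray $\{x+td:t>0\}$ lies either outside $T$ or inside $T$. In the first case, which includes all $d$ with $d_2\le0$, $f$ equals $f(x)$ there by (L). In the second case, $\theta_T$ has a positive limit along the ray: it is initially constant if $x$ is an endpoint of the floor, and it tends to $1$ otherwise. Since $g_T(x)=0$, it follows that $d\notin\mathcal D_f(x)$.

(b) By (L), near $x$ the sum in (4) consists of a constant $c$, the term $w_kg_T$, and the terms of the descendants of $T$. The latter vanish at $x$. Since $g_T$ is continuous at $x$, a direction stopped by the children of $T$ is not a continuity direction.

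Let $d\in\mathcal D_f(x)\setminus\{0\}$.

- If $|d_2|>\beta_k|d_1|$, Lemma 4.5 shows that an initial segment of the ray misses all children of $T$, and hence all descendants.
- If $|d_2|\le\beta_k|d_1|$, then (P2) shows that an initial segment misses $G_T$, and hence all descendants. We may take it inside $H_T$. Its image under $\theta_T$ is an interval contained in $E\cup(-\infty,0]$. As $E$ is nowhere dense, this interval is a point or lies in $(-\infty,0]$. So $g_T$ is constant on the segment.

In both cases $f(x+td)=c+w_kg_T(x+td)$ for small $t$. Since $g_T$ is Lipschitz near $x$, the assertions on $f^+$ follow.

Finally, (P3) gives two lines through $x$, with slopes in $[1,2]$ and $[-2,-1]$, along which $f=c+w_kg_T$ near $x$. Hence $\mathcal D_f(x)$ contains two distinct lines, and $N_f(x)=\{0\}$. □

**Theorem 4.7.** *There are a lower semicontinuous function $f:\mathbb R^2\to[0,1]$ and compact directional upper semi-regular convexificators of $f$ such that*

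$$S_f(x)\subseteq\{0\}\times\mathbb R\qquad\text{for all }x\in\mathbb R^2,$$

*although $f(a+(t,0))>f(a)$ for some $a\in\mathbb R^2$ and $t>0$.*

*Proof.* Take $\beta_k=2^{-k-2}$ and $w_k=1$ in (4). The last assertion holds for a suitable horizontal segment entering $T_0$.

At the points of Lemma 4.6(a), take $C(x)=\{0\}$. There $N_f(x)\subseteq\{0\}\times\mathbb R$.

At the points of Lemma 4.6(b), we have $f^+(x,d)\le R|d_2|$ on $\mathcal D_f(x)$, with $R=L(1+1/\beta_k)$. Take $C(x)=\{(0,R),(0,-R)\}$.

It remains to treat a point $x$ of type 3 with $f(x)<1$. Let $(T_k)$ be its chain, so that $\operatorname{diam}T_k\to0$. Since all weights equal $1$, no direction stopped by any family of tents is a continuity direction. Let $d\ne0$.

- Suppose that $d_2=0$. For each $k$, apply (P2) to the segment of the ray from $x\in G_{T_k}$ to the boundary of $T_k$. It contains a point where $f=1$, necessarily different from $x$. So $d\notin\mathcal D_f(x)$.
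- Suppose that $d_2<0$. For all large $k$, (T) shows that the ray passes through points with $g_{T_k}=1$ on its way to the floor of $T_k$. So $d\notin\mathcal D_f(x)$.
- Suppose that $d_2>0$ and $d\in\mathcal D_f(x)$. Choose $k$ with $d_2>\beta_k|d_1|$. By (L) and Lemma 4.5, an initial segment of the ray meets only tents of the chain. On a short enough segment, $g_{T_0},\dots,g_{T_k}$ are constant, while every $g_{T_j}$ with $j>k$ is nonincreasing by (T). Hence $f^+(x,d)\le0$.

We may therefore take $C(x)=\{0\}$.

For each $k$, (P3) gives lines through $x$ with slopes in $[2\beta_k,3\beta_k]$ and $[-3\beta_k,-2\beta_k]$ that meet, near $x$, only tents of the chain. As in the last case above, $f^+(x,d)\le0$ for their upward directions, so these belong to $\mathcal D_f(x)$. Letting $k\to\infty$ gives $\pm(1,0)\in\operatorname{cl}\mathcal D_f(x)$. Hence $N_f(x)\subseteq\{0\}\times\mathbb R$. □

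We can now state the complete answer.

**Theorem 4.8.** *Let $K\ne\mathbb R^n$ be a nonempty closed convex set. The following statements are equivalent.*

- *(a) $(MV_K)$ holds for every lower semicontinuous $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and every choice of compact directional upper semi-regular convexificators on $\operatorname{dom}f$.*
- *(b) $K$ contains no line.*

*Proof.* Theorem 3.4 shows that (b) implies (a).

Suppose that $K$ contains a line $\xi_0+\mathbb Rv$, with $\|v\|=1$. Since $K\ne\mathbb R^n$, there is a unit vector $e$ with $\sigma_K(e)<+\infty$, and necessarily $e\perp v$. Put $\pi(x)=(\langle e,x\rangle,\langle v,x\rangle)$. With $f$ and $C$ as in Theorem 4.7 and $\lambda>0$, define

$$F(x)=\langle\xi_0,x\rangle+\lambda f(\pi x).$$

Then $\mathcal D_F(x)=\pi^{-1}\mathcal D_f(\pi x)$ and $N_F(x)=\pi^\top N_f(\pi x)$. The set $\xi_0+\lambda\pi^\top C(\pi x)$ is a compact directional upper semi-regular convexificator of $F$ at $x$. With this choice,

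$$S_F(x)\subseteq\xi_0+\mathbb Rv\subseteq K.$$

Choose $a$ and $b=a+te$, with $t>0$, such that $f(\pi b)>f(\pi a)$. For large $\lambda$ we have $F(b)-F(a)>t\sigma_K(e)$, so (a) fails. □

Taking $K=\mathbb Rv$ shows that, for every $n\ge2$, the term $\varepsilon\|\zeta\|$ cannot in general be removed from (3).

Our last result separates the two notions in Definition 2.2.

**Theorem 4.9.** *There are a closed convex cone $K\subseteq\mathbb R^2$ containing no line, a lower semicontinuous function $f:\mathbb R^2\to[0,1]$, and compact directional upper convexificators of $f$ at all points, for which $(MV_K)$ fails.*

*Proof.* Take $\beta_k=1/4$ and $w_k=2^{-k-1}$ in (4). The sum in (4) is then at most $1$. Put

$$V=\{d:\ d_1\ge0,\ -d_1/8\le d_2\le0\},\qquad K=V^-.$$

Since $V$ has nonempty interior, $K$ contains no line.

- At the points of Lemma 4.6(a), take $C(x)=\{0\}$. Since $V\subseteq\mathcal D_f(x)$, we have $N_f(x)\subseteq K$.
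- At the points of Lemma 4.6(b), take $C(x)=K\cap R\mathbb B$, whose support function is $R\operatorname{dist}(\cdot,V)$. The closed cone $\{d:|d_2|\ge|d_1|/4\}$ meets $V$ only at the origin. Hence, for large $R$, this support function is at least $L\|d\|$ on that cone, and so dominates $f^+(x,\cdot)$ on $\mathcal D_f(x)$.
- Let $x$ be of type 3, with chain $(T_k)$. The contribution of each generation to (4) is constant near $x$, and these contributions converge uniformly. So $f$ is continuous at $x$, and $N_f(x)=\{0\}$. Any ray from $x$ meets the boundary of $T_k$ at a point $y_k\ne x$, with $y_k\to x$. The only tents containing $y_k$ are $T_0,\dots,T_{k-1}$, and their functions are constant on the connected set $\operatorname{cl}T_k$. Thus $f(y_k)\le f(x)$. Hence $f^-(x,\cdot)\le0$, and we take $C(x)=\{0\}$.

In all cases $S_f(x)\subseteq K$. However, $\sigma_K(b-a)=0$ whenever $b-a\in V$, and such a pair can be chosen with $a\notin T_0$ and $b\in T_0$. Then $f(b)>0=f(a)$. □

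## 5. Conclusion

We have determined the closed convex bounds on $\operatorname{conv}\partial^{us}_{\mathcal D}f+N_{\mathcal D}(0_n)$ that control the increments of every lower semicontinuous function, for compact convexificators and arbitrary cones of continuity directions. Apart from the whole space, they are exactly the bounds containing no line. In particular, local boundedness of these sets implies local Lipschitz continuity. The mean value inequality holds up to an arbitrarily small relative error, and this error is unavoidable from dimension two onwards. For directional upper convexificators that are not semi-regular, the estimate can fail even when the bound contains no line. Our example of this uses an unbounded cone, and the case of a bounded set $K$ for that weaker notion is not settled here.
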